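# Walking Lazily, but Not Forgetfully: The Memory Cost of Online Discrepancy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed for online discrepancy minimization. An oblivious adversary presents $T$ vectors from the unit ball of $\mathbb R^d$, and their signed prefix sums must stay small in $\ell_\infty$. The Metropolis-adjusted logistic walk of Anonymous (2026) permits a few zero coefficients and reaches discrepancy $O(\sqrt{\log T})$ with one auxiliary state, where the fully signed Gaussian triplet walk keeps three. We show that this saving cannot be pushed further. If $d\le T^{1-\varepsilon}$, every algorithm with this discrepancy must carry $(\frac12-o(1))\,d\log_2T$ bits between steps, even if half of its coefficients may be zero. A rounded logistic walk matches this bound, including the constant. We also determine the tradeoff for smaller memories. If $\log_2T\le M\le c\,n\log n$, where $n=\min\{d,T\}$, the optimal discrepancy with $M$ bits is $\Theta(\sqrt{T/M}\,\log M)$, with or without zero coefficients. All results are for success probability $2/3$ and allow a free read-only random seed.

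## 1 Introduction

In online discrepancy minimization, vectors $v_1,\dots,v_T\in\mathbb R^d$ with $\|v_t\|_2\le1$ are chosen in advance and shown one by one. Each immediately receives a coefficient $\delta_t$, and the aim is to keep all prefix sums $w_t=\sum_{s\le t}\delta_sv_s$ small in $\ell_\infty$. We ask how much of the past an algorithm must remember.

Alweiss et al. (2021) obtained logarithmic discrepancy by storing only the running sum. Kulkarni et al. (2024) showed that $\Theta(\sqrt{\log T})$ is optimal for full signings, and Aden-Ali (2026) attained this order in linear time with three coupled Gaussian states. When zero coefficients are allowed, one state suffices, as in the Gaussian fixed-point walk of Liu et al. (2022) and the Metropolis-adjusted logistic walk of Anonymous (2026). A constant expected fraction of zeros even permits bounded discrepancy (Smirnov & Vershynin, 2026). These walks store real vectors. We know of no earlier memory lower bound for the problem.

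The closest lower bounds concern estimation. Braverman et al. (2020) proved that estimating the sum of $n$ fair coins in a stream takes $\Omega(\log n)$ bits, together with a direct-sum theorem. Braverman et al. (2024) extended both to several passes. Wu et al. (2026) showed that sample-optimal streaming mean estimation needs order $d\log d$ bits, and Kochetkova et al. (2025) gave a space lower bound for attention approximation. These results do not apply directly here. A balancing algorithm never reports an estimate, and it can choose signs and zeros to make the sum easier to remember.

Our model is as follows. An **$M$-bit walk** has a read-only random seed $\omega$ of any length and memory states $\mu_t$ in a set of size at most $2^M$, with $\mu_0$ fixed. It computes
$$(\delta_t,\mu_t)=F_t(\omega,\mu_{t-1},v_t),\qquad \delta_t\in\{-1,0,1\},$$
for arbitrary measurable maps $F_t$. It **achieves discrepancy $D$** if, for every fixed input, with probability at least $2/3$ we have $\max_t\|w_t\|_\infty\le D$ and at most $T/2$ coefficients are zero. It is **fully signed** if it never outputs zero. Throughout, $T\ge4$, and $c,C$ denote positive absolute constants.

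For the lower bounds, we condition on the memory at regularly spaced times. The blocks in between become independent, so any uncertainty about their sums accumulates. A successful walk must therefore remember recent block sums at many time scales at once, and the costs of these scales add up. The proofs use i.i.d. inputs and only the final sum $w_T$.

For the upper bounds, we run an existing walk on a rounded sketch of the input, padded with a fresh coordinate. Padding is a familiar device in experimental design (Harshaw et al., 2024; Arbour et al., 2022). Here it costs no memory, and it makes the compression errors cancel as if the signs were independent.

**Algorithm 1** CompressedLogisticWalk$(v_1,\dots,v_T,h)$

> The seed contains a matrix $S\in\mathbb R^{k\times d}$ and $x_0\sim\mathcal N(0,I_{k+T})$.
> $y\leftarrow0\in h\mathbb Z^k$ ▷ the only stored value
> **for** $t=1,\dots,T$ **do**
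> 1. If $\|Sv_t\|_2^2\le3$, round $Sv_t$ toward zero to $\tilde v_t\in h\mathbb Z^k$. Otherwise set $\tilde v_t\leftarrow0$.
> 2. Set $z_t\leftarrow\frac12(\tilde v_t,e_t)\in\mathbb R^{k+T}$.
> 3. Output the coefficient $\delta_t$ of a Metropolis-adjusted logistic step with $\beta=2$, input $z_t$, and inner product $\langle x_0,z_t\rangle+\frac14\langle y,\tilde v_t\rangle$.
> 4. Set $y\leftarrow y+\delta_t\tilde v_t$. If $\|y\|_2>C\sqrt{k+\log T}$, reset $y\leftarrow0$.

**Theorem 1.1.** *Let $n=\min\{d,T\}$ and $\log_2T\le M\le c\,n\log n$. Every $M$-bit walk that achieves discrepancy $D$ has*
$$D\ge c\sqrt{T/M}\,\log M.$$
*Some fully signed $M$-bit walk achieves discrepancy $C\sqrt{T/M}\,\log M$.*

**Theorem 1.2.** *(a) For each integer $J\ge1$ there is a constant $C_J$ such that, if $1\le D\le\sqrt{T/d^{1+1/J}}$, every $M$-bit walk that achieves discrepancy $D$ has*
$$M\ge d\log_2(\sqrt T/D)-C_Jd.$$
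*(b) If $d\le T$ and $C\sqrt{\log T}\le D\le\sqrt T$, then Algorithm 1 achieves discrepancy $D$ with*
$$M\le d\log_2(\sqrt T/D)+d\log_2\log T+Cd.$$
*A fully signed walk does so with three times as many bits.*

**Corollary 1.3.** *Fix $\varepsilon>0$ and a sufficiently large constant $K$, and let $T\to\infty$. For every $d$, the least memory that achieves discrepancy $K\sqrt{\log T}$ is $\Theta_K(\min\{d,T\}\log T)$ bits. For $d\le T^{1-\varepsilon}$, it is $(\frac12+o(1))\,d\log_2T$ bits.*

Section 2 proves the upper bounds and Section 3 the lower bounds.

## 2 Analysis

### 2.1 Preliminaries

Logarithms without a subscript are natural. We write $V$ for the matrix with columns $v_t$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A random vector $X$ is $K$-subgaussian if $\mathbb Ee^{\langle u,X\rangle}\le e^{K^2\|u\|_2^2/2}$ for all $u$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(5r/\sqrt k)^k$.

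We use two *base walks*: the logistic walk with $\beta=2$ (Anonymous, 2026, Lemmas 2.3, 2.4 and 3.1) and the triplet walk (Aden-Ali, 2026). They have one and three auxiliary states, respectively. On any fixed sequence in the unit ball, they have the following properties.

- Each state is standard Gaussian at all times and moves by $-1$, $0$ or $1$ times the input.
- The law of a step depends only on the norm of the input and its inner products with the states.
- Every prefix sum is $3$-subgaussian.
- Each logistic coefficient is zero with probability at most $0.03$. The triplet walk is fully signed.

We also use four standard estimates.

**(F1)** A $k\times L$ matrix $A$ with independent centered entries in $[-1,1]$ has $\mathbb E\|A\|\le C(\sqrt k+\sqrt L)$ (Vershynin, 2018, Section 4.4).

**(F2)** The empirical second-moment matrix $\hat\Sigma$ of $k$ independent $\mathcal N(0,\Sigma)$ vectors satisfies $\mathbb E\|\hat\Sigma-\Sigma\|\le C(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/k}+\operatorname{tr}\Sigma/k)$ (Koltchinskii & Lounici, 2017).

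**(F3)** Suppose $X_t-X_s$ is $6\varrho(s,t)$-subgaussian, where $\varrho$ is a pseudometric on a finite set with diameter $\Delta$ and covering numbers $N(r)$. With probability at least $1-2e^{-\lambda}$,
$$\max_{s,t}|X_t-X_s|\le C\Big(\int_0^\Delta\sqrt{\log N(r)}\,dr+\Delta\sqrt\lambda\Big).$$
This is Dudley's inequality (Vershynin, 2018, Section 8.1).

**(F4)** Suppose $r_1,\dots,r_N$ have pairwise Euclidean distances at least $\rho$ and entries in $[-b,b]$. For independent uniform signs $\sigma$, we have $\mathbb E\max_i\langle r_i,\sigma\rangle\ge c\min\{\rho\sqrt{\log N},\rho^2/b\}$ (Talagrand, 2014, Chapter 5).

### 2.2 A walk on a lattice

The *triplet version* of Algorithm 1 uses the triplet walk in step 3. It stores one lattice vector for each of the three states.

**Lemma 2.1.** *Fix $S$, the input, and $0<h\le1$. Algorithm 1 stores at most $k\log_2\big(Ch^{-1}\sqrt{1+(\log T)/k}\big)$ bits, and its triplet version three times as many. With probability at least $0.9$, no reset occurs and at most $T/2$ coefficients vanish. With resets disabled, for all $t$, $u\in\mathbb R^k$ and $a\in\mathbb R^T$,*
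$$\mathbb E\exp\Big(\sum_{s\le t}\delta_s\big(\langle u,\tilde v_s\rangle+a_s\big)\Big)\le\exp\big(18(\|u\|_2^2+\|a\|_2^2)\big).\tag{1}$$

*Proof.* We have $\|z_t\|_2\le1$ and $\langle z_s,z_t\rangle=\frac14\langle\tilde v_s,\tilde v_t\rangle$ for $s<t$. Without resets, the algorithm is therefore exactly the base walk on $z_1,\dots,z_T$. Testing its prefix sum against $2(u,a)$ gives (1). By Markov's inequality, more than $T/2$ coefficients vanish with probability at most $0.06$.

A stored vector is twice the first $k$ coordinates of $x_t-x_0$, where $x_t$ is the corresponding Gaussian state. Gaussian concentration and a union bound over at most $3(T+1)$ states show that a reset has probability at most $0.01$.

Finally, the cubes of side $h$ centered at the possible values of $y$ have disjoint interiors. They lie in a ball of radius $C\sqrt{k+\log T}$, so comparing volumes bounds their number. □

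*Proof of Theorem 1.2(b).* Take $S=I_d$ and $h=cD/\sqrt{T\log T}$. Apply (1) with $u=e_i$ and $a_s=v_{s,i}-\tilde v_{s,i}\in[-h,h]$. Without resets, each $w_{t,i}$ is $6\sqrt{1+Th^2}$-subgaussian. A union bound over $dT\le T^2$ pairs gives
$$\max_t\|w_t\|_\infty\le C\sqrt{(1+Th^2)\log T}\le D$$
with probability at least $0.99$. Lemma 2.1 bounds the memory and the remaining failure probability. □

### 2.3 From vectors to sketches

**Lemma 2.2.** *Let $S$ have independent $\mathcal N(0,1/k)$ entries, and let $h=1/k$. For every fixed input, with probability at least $0.98$ over $S$, each unit vector $\theta\in\mathbb R^d$ has a representation*
$$\langle\theta,v_s\rangle=\langle u,\tilde v_s\rangle+a_s\quad(s\in[T]),\qquad\|u\|_2\le2,\quad\|a\|_2^2\le CT/k.$$

*Proof.* Let $\lambda=C'T/k$ and $W=V(V^\top V+\lambda I)^{-1/2}$. Then $\Sigma=W^\top W$ has norm at most $1$ and trace at most $k/C'$. For large $C'$, (F2) and Markov's inequality give $\|W^\top S^\top SW-\Sigma\|\le1/2$ with probability at least $0.99$. Multiplying on both sides by $(V^\top V+\lambda I)^{1/2}$ and rearranging yields
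$$V^\top V\preceq2V^\top S^\top SV+\lambda I.\tag{2}$$

The variable $Y=\|Sv_t\|_2^2$ has mean at most $1$ and variance at most $2/k$. On $\{Y>3\}$ we have $Y\le(Y-\mathbb EY)^2$, so $\mathbb E[Y\mathbf 1_{Y>3}]\le2/k$. Rounding causes squared error at most $kh^2=1/k$. Hence the matrix $\tilde V$ with columns $\tilde v_t$ satisfies $\|\tilde V-SV\|_F^2\le300T/k$ with probability at least $0.99$.

Together with (2), this gives $\|Vz\|_2\le\|Gz\|_2$ for all $z\in\mathbb R^T$, where $Gz=(2\tilde Vz,\sqrt{CT/k}\,z)$. Thus $V=HG$ for a matrix $H$ with $\|H\|\le1$. The identity $V^\top\theta=G^\top(H^\top\theta)$ is the required representation. □

### 2.4 Prefix sums

A direct union bound would now lose a factor $\sqrt{\log(dT)}$. The next lemma loses only $\sqrt{\log 2k}$. Its weighted union bound follows Aden-Ali (2026).

**Lemma 2.3.** *Let $1\le k\le T$, with $S$ and $h$ as in Lemma 2.2. Both versions of Algorithm 1 achieve discrepancy $C\sqrt{(T/k)\log2k}$.*

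*Proof.* Fix $S$ satisfying Lemma 2.2 and disable resets. Put $\tau=T/k\ge1$ and $\lambda=\log(100k)$. By (1), every $w_{t,i}$ is $C\sqrt\tau$-subgaussian.

For each coordinate $i$, split $[T]$ into consecutive pieces. Cut as soon as the current piece $P$ has mass $q_P=\sum_{s\in P}v_{s,i}^2\ge\tau$. Then $q_P\le2\tau$, and the masses over all coordinates sum to at most $T$. There are thus at most $k$ cuts in total. With probability at least $0.99$, we have $|w_{t,i}|\le C\sqrt{\tau\lambda}$ at every cut $(t,i)$.

Consider a piece with $q_P>0$. By (1) with $u=0$, its partial sums satisfy the hypothesis of (F3), where $\varrho(s,t)^2$ is the mass between $s$ and $t$. Here $\Delta=\sqrt{q_P}$ and $N(r)\le\lceil q_P/r^2\rceil$. Apply (F3) with parameter $2\tau\lambda/q_P$. The oscillation on $P$ exceeds $C\sqrt{\tau\lambda}$ with probability at most
$$2e^{-2\tau\lambda/q_P}\le(q_P/\tau)e^{-\lambda},$$
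because $e^{-\lambda/q}\le qe^{-\lambda}$ for $0<q\le1\le\lambda$. These probabilities sum to at most $ke^{-\lambda}=0.01$.

Every $w_{t,i}$ is within one oscillation of zero or of the value at a cut. Including Lemmas 2.1 and 2.2, the total failure probability is at most $0.14$. □

*Remark.* The free seed can be replaced, non-constructively, by $O(\log dT)$ stored random bits, using the argument of Newman (1991). Round all input entries toward zero to multiples of $1/T$. This changes the discrepancy by at most $1$ and leaves at most $(2T+1)^{dT}$ inputs. By Hoeffding's inequality, there is a list of $O(dT\log T)$ seeds of which at least two thirds succeed on each such input. The walk stores a random index into this list.

## 3 Memory lower bounds

We draw the inputs independently at random. If a walk achieves discrepancy $D$, then some fixed seed gives $\Pr[\mathcal S]\ge2/3$, where
$$\mathcal S=\{\|w_T\|_\infty\le D\text{ and at most }T/2\text{ coefficients are zero}\}.$$
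We may therefore assume that the walk is deterministic. Outside $[T]$, set $v_t=0$ and $\delta_t=0$, and leave the memory unchanged.

### 3.1 How much must a walk remember?

A *grid* of length $L$ is a set $a+L\mathbb Z$. Its *blocks* are the intervals $(t-L,t]$ with $t$ in the grid. Let $\mathcal G$ be the list of memory states at the grid times.

**Lemma 3.1.** *Given $\mathcal G$, the inputs of different blocks are independent. The conditional law of the inputs and coefficients in $(t-L,t]$ is their law given only $(\mu_{t-L},\mu_t)$.*

*Proof.* A value of $\mathcal G$ occurs exactly when the inputs of each block carry its prescribed first state to its prescribed last state. This event is a product over blocks, and the input law is a product measure. The coefficients in a block are functions of its first state and its inputs. □

With slightly fewer than $k\log k$ bits, no walk in dimension $k$ beats independent random signs by more than a constant factor. This already holds for the random inputs studied by Bansal & Spencer (2020).

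**Proposition 3.2.** *There are absolute constants $c_1>0$ and $k_0$ with the following property. Let $k_0\le k\le T$ and $M\le c_1k\log k$, and let the inputs be independent and uniform on $\{\pm k^{-1/2}\}^k$. If $\Pr[\mathcal S]\ge2/3$, then $D\ge c_1\sqrt{(T/k)\log k}$.*

Appendix A contains the proof.

*Proof of Theorem 1.1.* For the lower bound, take $k=\lceil C_1M/\log M\rceil$ with $C_1$ large. Then $k\ge\max\{k_0,\sqrt M\}$ and $k\log k\ge C_1M/2\ge M/c_1$.

We also have $k\le n$ when $c$ is small. Indeed, $M/\log M\le2cn$ if $M\ge\sqrt n$, and $M/\log M\le2\sqrt n$ otherwise, while $2\le cn\log n$ forces $n$ to be large. Proposition 3.2, applied in the first $k$ coordinates, gives the lower bound.

For the upper bound, take $k=\lfloor c'M/\log M\rfloor\le T$ with $c'$ small. If $k=0$, then $T\le2^M$ is bounded and any signs suffice. Otherwise use the triplet version in Lemma 2.3. Since $\log T\le M$, it stores at most $3k\log_2(Ck\sqrt{1+M})\le M$ bits. □

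### 3.2 How precisely must it remember?

Put $\epsilon=D\sqrt{d/T}$. On a successful run, the memories at the two ends of a typical block nearly determine its sum.

**Lemma 3.3.** *For every $\gamma>0$ and all sufficiently large $K$, depending only on $\gamma$, the following holds. If the inputs are independent and $T\ge KL$, there are functions $f_{L,t}$ such that*
$$\sum_{t=1}^T\Pr\Big[\mathcal S\text{ and }\|w_t-w_{t-L}-f_{L,t}(\mu_{t-L},\mu_t)\|_2>K\epsilon\sqrt L\Big]\le\gamma T.$$

This is also proved in Appendix A.

*Proof of Theorem 1.2(a).* Let the inputs be independent and uniform on $[-d^{-1/2},d^{-1/2}]^d$. The hypothesis says that $\epsilon\le d^{-1/(2J)}$. Put
$$L_i=\lceil8d^{1/J}\rceil^i\quad(0\le i\le J),\qquad\gamma=\frac1{100(J+1)}.$$
Then $L_J\le9^Jd$. Take $K\ge100$ large in terms of $J$. We may assume $T\ge KL_J$. Otherwise $d^{1/J}\le T/d<9^JK$, so $T$ is bounded in terms of $J$ and the claim is trivial.

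*Finding a good time.* Call $t\in(L_J,T]$ *good* if, for every $0\le i\le J$:

1. the window $(t-L_i,t]$ has at least $L_i/4$ nonzero coefficients;
2. $\|w_t-w_{t-L_i}-f_{L_i,t}(\mu_{t-L_i},\mu_t)\|_2\le K\epsilon\sqrt{L_i}$;
3. $\|w_t-w_{t-L_i}\|_2\le K\sqrt{L_i}$.

On $\mathcal S$, at most $2T/3$ times violate condition 1. To see this, choose a violating window for the last such time, and repeat to the left of that window. The chosen windows are disjoint and cover all violating times. More than three quarters of each consists of zeros, and there are at most $T/2$ zeros.

The left side of condition 3 is at most $\sqrt{L_i}$ times the operator norm of the window's input matrix. That norm has expectation at most $C_J$ by (F1). So for each $i$ and $t$, condition 3 fails with probability at most $\gamma$.

By Lemma 3.3, the expected number of good times is at least
$$\tfrac23\big(T/3-L_J\big)-2(J+1)\gamma T\ge T/10.$$
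Fix a time $t$ that is good with probability at least $1/10$.

*Counting memory states.* Fix a memory value $\mu$ and put $y_i=f_{L_i,t}(\mu_{t-L_i},\mu)$. This point is determined at time $t-L_i$. Define disjoint windows $W_0=\{t\}$ and $W_i=(t-L_i,t-L_{i-1}]$ for $i\ge1$, with radii
$$r_0=K\epsilon,\qquad r_i=K\epsilon\sqrt{L_i}+K\sqrt{L_{i-1}}\le2Kd^{-1/(2J)}\sqrt{L_i}.$$
Let $E_i$ be the event that some $z\in\{-1,0,1\}^{W_i}$ with at least $L_i/8$ nonzero entries satisfies
$$\Big\|\sum_{s\in W_i}z_sv_s-y_i\Big\|_2\le r_i.$$
If $t$ is good and $\mu_t=\mu$, then the actual coefficients witness every $E_i$, since $L_{i-1}\le L_i/8$.

A sum of $m$ independent uniform variables on $[-1,1]$ has density at most $C/\sqrt m$. Hence, for fixed $z$, the vector $\sum_sz_sv_s$ has density at most $(C\sqrt{d/L_i})^d$. A union bound over $z$ gives
$$\Pr[E_i\mid v_s:\ s\le t-L_i]\le3^{L_i}\big(Cr_i/\sqrt{L_i}\big)^d.$$
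The event $E_i$ is determined by the end of $W_i$. We can therefore multiply these bounds in the order $i=J,\dots,0$:
$$\Pr[t\text{ is good and }\mu_t=\mu]\le\big(C_J\,\epsilon\,d^{-1/2}\big)^d=\big(C_JD/\sqrt T\big)^d.$$
Summing over $\mu$ yields $1/10\le2^M(C_JD/\sqrt T)^d$. Taking logarithms proves the claim. □

*Proof of Corollary 1.3.* For $d\le T^{1-\varepsilon}$, apply Theorem 1.2 with $J\ge1/\varepsilon$. This proves the second statement, and the first when $d\le\sqrt T$.

Now let $n=\min\{d,T\}\ge\sqrt T$. For small fixed $\eta>0$, Theorem 1.1 shows that $\eta n\log n$ bits force $D\ge c\sqrt{(\log T)/\eta}$. This exceeds $K\sqrt{\log T}$ once $\eta$ is small enough. The upper bound follows from Theorem 1.2(b) if $d\le T$, and from Theorem 1.1 with $M=cT\log T$ otherwise. □

## 4 Conclusion

For $d\le T^{1-\varepsilon}$, the single state of the Metropolis-adjusted logistic walk, stored to about $\frac12\log_2T$ bits per coordinate, is asymptotically the least memory that gives discrepancy $O(\sqrt{\log T})$. In the smaller-memory range of Theorem 1.1, discarding up to half of the vectors improves the discrepancy by at most a constant factor.

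We have not determined the leading constant for *fully signed* walks with discrepancy $O(\sqrt{\log T})$. For $d\le T^{1-\varepsilon}$, our bounds place their memory between $(\frac12-o(1))\,d\log_2T$ and $(\frac32+o(1))\,d\log_2T$ bits. Do lazy steps really save a constant factor in memory?

## A Proofs of Section 3

*Proof of Proposition 3.2.* Throughout, $k_0$ is large and $c_1$ is small.

**Step 1: a time scale at which the walk forgets.** This step adapts the information accounting of Braverman et al. (2020). Let $J=\lfloor\frac14\log_2k\rfloor\ge\frac14\log k$. For $\ell\in\{1,2,4,\dots,2^{J-1}\}$, define the conditional mutual information, in nats,
$$I_{\ell,t}=I\big(v_{(t-2\ell,t-\ell]};\,\mu_t\mid\mu_{t-2\ell}\big).$$
Conditioning instead on all inputs up to time $t-2\ell$ gives the same value, since they affect the future only through $\mu_{t-2\ell}$. For fixed $t$, the intervals $(t-2\ell,t-\ell]$ are disjoint and consecutive. The chain rule therefore gives $\sum_\ell I_{\ell,t}\le H(\mu_t)\le M$. Hence we may fix $\ell$ with
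$$\sum_{t=1}^{2T}I_{\ell,t}\le2TM/J.\tag{3}$$
Put $L=2\ell\le k^{1/4}$.

**Step 2: two runs with the same memories.** Choose a grid of length $L$ with a uniformly random shift. Given the shift and $\mathcal G$, draw a second input $v'$ independently from the conditional law of $v$. Primes refer to this second run.

Let $\mathcal S_*$ be the event that $\mathcal S$ holds and the first halves of the blocks contain at least $T/4$ nonzero coefficients. Shifting the grid by $\ell$ exchanges first and second halves, so $\Pr[\mathcal S_*]\ge1/3$. By conditional independence and Jensen's inequality,
$$\Pr[\mathcal S_*\cap\mathcal S_*']\ge1/9.\tag{4}$$

Index by $j$ the blocks that meet $[T]$. Let $B_j$ be the signed sum of block $j$, and $A_j$ the signed sum of its first half. Let $U$ be the matrix with columns $B_j-B_j'$, so that $U\mathbf 1=w_T-w_T'$.

**Step 3: the block sums of the two runs differ.** Let $X$ be the sum of $|\langle v_s,v_{s'}\rangle|$ over ordered pairs $s\ne s'$ in a common block. Then $\mathbb EX\le TL/\sqrt k\le Tk^{-1/4}$. Since the inputs are unit vectors,
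$$\sum_j\|A_j\|_2^2\le T+X,\qquad\sum_j\|B_j\|_2^2\le T+X,\qquad\sum_j\langle A_j,B_j\rangle\ge\frac T4-X\ \text{ on }\mathcal S_*.\tag{5}$$

We next bound $Y=\sum_j|\langle A_j,B_j'\rangle|$. Let $P$ be the unconditional law of the inputs in the first half of a given block. For a fixed unit vector $\theta$, the variable $\sqrt k\langle v_s,\theta\rangle$ is $1$-subgaussian. Consequently,
$$\mathbb E_P\exp\Big(\frac k4\sum_s\langle v_s,\theta\rangle^2\Big)\le2^{\ell/2}.$$
Cauchy–Schwarz and the Donsker–Varadhan inequality now give, for any law $Q$ and any choice of coefficients,
$$\mathbb E_Q\langle A_j,\theta\rangle^2\le\ell\,\mathbb E_Q\sum_s\langle v_s,\theta\rangle^2\le\frac{4\ell}k\big(\mathrm{KL}(Q\|P)+\ell\big).$$

Apply this conditionally on the shift, $\mathcal G$ and $v'$, with $\theta=\theta_j$ a unit vector such that $B_j'=\|B_j'\|_2\,\theta_j$. For the block ending at $t$, Lemma 3.1 shows that the expected divergence is $I_{\ell,t}$. All relevant endpoints lie in $[2T]$, and each $t$ is a grid time with probability $1/L$. By (3),
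$$\mathbb E\sum_j\langle A_j,\theta_j\rangle^2\le\frac{4T}k\Big(\frac MJ+\ell\Big)\le\gamma T,\qquad\gamma:=16c_1+4k^{-3/4}.$$
Since $\mathbb E\sum_j\|B_j'\|_2^2\le2T$, Cauchy–Schwarz gives $\mathbb EY\le\sqrt{2\gamma}\,T$.

By Markov's inequality and (F1), with probability at least $0.99$ we have $X,Y\le T/16$ and $\|V\|,\|V'\|\le C\sqrt{T/k}$. Intersect this event with the one in (4). On the intersection, (5) gives
$$\frac T8\le\sum_j\langle A_j,B_j-B_j'\rangle\le\sqrt{2T}\,\|U\|_F.$$
The matrix with columns $B_j$ equals $VE$, where the columns of $E$ have disjoint supports and norm at most $\sqrt L$. The same holds for the second run. Thus, with probability at least $1/10$, we have $\|U\mathbf 1\|_\infty\le2D$ and
$$\|U\|_F^2\ge\frac T{128},\qquad\|U\|^2\le CTk^{-3/4},\qquad\max_{i,j}|U_{ij}|\le b:=2k^{-1/4}.\tag{6}$$

Given the shift and $\mathcal G$, the columns of $U$ are independent and symmetric, by Lemma 3.1. Multiplying them by independent uniform signs $\sigma_j$ preserves both the law of $U$ and (6). Hence some fixed matrix $U$ satisfying (6) has
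$$p:=\Pr_\sigma[\|U\sigma\|_\infty\le2D]\ge1/10.$$

**Step 4: anticoncentration.** Put $\rho=\frac1{16}\sqrt{T/k}\ge\frac1{16}$. Choose a maximal family of rows of $U$ with pairwise distances at least $\rho$, and let $N$ be its size. Every row lies within $\rho$ of the span of this family. Projecting the rows onto that span gives
$$\|U\|_F^2\le N\|U\|^2+k\rho^2.$$
By (6), $N\ge ck^{3/4}\ge\sqrt k$. So by (F4), the variable $Z=\|U\sigma\|_\infty$ has mean $\Lambda\ge c\sqrt{(T/k)\log k}$.

If $D\ge\Lambda/4$, we are done. Otherwise let $R$ be the largest Euclidean norm of a row. The Berry–Esseen theorem, applied to that row, gives $p\le C(D+b)/R$.

Resampling $\sigma_j$ decreases $Z$ by at most $2|U_{ij}|$, where $i$ is a row attaining the maximum. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le4R^2$, and Chebyshev's inequality gives $p\le16R^2/\Lambda^2$. Multiplying this by the square of the previous bound,
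$$10^{-3}\le p^3\le C(D+b)^2/\Lambda^2.$$
Since $b/\Lambda\to0$ as $k\to\infty$, we conclude that $D\ge c\Lambda$. □

*Proof of Lemma 3.3.* We use the characteristic-function method of Esseen (1968). Put $\rho=D\sqrt d$ and $r=K\epsilon\sqrt L$, so that $\rho/r=\sqrt{T/L}/K$. Fix one of the $L$ grids of length $L$ and condition on $\mathcal G$. At most $2T/L$ blocks end in $[T]$.

For such a block $j$, ending at $t$, let $B_j$ be its signed sum and $B_j'$ a conditionally independent copy. Put $q_j=\Pr[\|B_j-B_j'\|_2>r]$ and $N=\sum_jq_j$. Averaging over $B_j'$ yields a point $f$ with $\Pr[\|B_j-f\|_2>r]\le q_j$. By Lemma 3.1, $f$ can be chosen as a function of $(\mu_{t-L},\mu_t)$. This defines $f_{L,t}$.

If $N\le\gamma T/L$, the expected number of blocks with prediction error above $r$ is at most $\gamma T/L$.

Suppose instead that $N>\gamma T/L$. Sum the laws of $B_j-B_j'$ restricted to $\{\|u\|_2>r\}$, and divide by $N$ to obtain a probability measure $\nu$. The characteristic function $\varphi_j$ of $B_j$ satisfies
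$$|\varphi_j|\le e^{-(1-|\varphi_j|^2)/2},\qquad|\varphi_j(\xi)|^2=\mathbb E\cos\langle\xi,B_j-B_j'\rangle.$$
By Jensen's inequality,
$$\prod_j|\varphi_j(\xi)|\le\int e^{-\frac N2(1-\cos\langle\xi,u\rangle)}\,d\nu(u).$$

Let $g\sim\mathcal N(0,I_d)$. On $\mathcal S$ we have $\|w_T\|_2\le\rho$, so independence of the blocks gives
$$\Pr[\mathcal S\mid\mathcal G]\le\sqrt e\,\mathbb E\big[e^{-\|w_T\|_2^2/(2\rho^2)}\,\big|\,\mathcal G\big]\le\sqrt e\,\mathbb E_g\prod_j|\varphi_j(g/\rho)|.$$
A final block ending after $T$ only contributes another factor of modulus at most $1$.

For $\|u\|_2>r$, the variable $\langle g,u\rangle/\rho$ is Gaussian with standard deviation at least $r/\rho$. Its density modulo $2\pi$ is therefore at most $1+\rho/r$. Also $\int_{-\pi}^\pi e^{-N(1-\cos x)/2}\,dx\le C/\sqrt N$. For large $K$, it follows that
$$\Pr[\mathcal S\mid\mathcal G]\le\frac{C(1+\rho/r)}{\sqrt N}\le\frac C{\sqrt\gamma}\Big(\sqrt{L/T}+\frac1K\Big)\le\frac\gamma2.$$

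In both cases, the number of mispredicted blocks times $\mathbf 1_{\mathcal S}$ has conditional expectation at most $\gamma T/L$. Average over $\mathcal G$ and sum over the $L$ grids. □
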